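# A singly exponential tree-style tableau for LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynolds' tableau for linear time temporal logic (LTL) is a tree, is built in one pass, and needs no communication between branches. Its size can be doubly exponential. We add one rule, DETOUR, and prove that the tableau stays sound and complete however often the rule is used. If it is used whenever it applies, and longest formulas are decomposed first, the tableau for a formula of length $n$ has $2^{O(n)}$ nodes. It can then be searched in time $2^{O(n^2)}$ with $O(n^2)$ bits of memory, rule tests included. Whether DETOUR applies depends on the branch alone, but the test involves a search for a witness and is in NP. We show that, unless NP ⊆ P/poly, no polynomial-time test on branches can preserve completeness and keep the number of poised nodes quasi-polynomial in the size of the formula and its state graph. This holds even for formulas without eventualities, where DETOUR keeps that number polynomial.

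## 1 Introduction

Tableaux for LTL satisfiability have offered a choice between small size and independent branches. Graph-shaped tableaux [Wol85, KMMP93] have singly exponential size, but their verdict depends on the graph as a whole. Reynolds [Rey16a, Rey16b] gave a sound, complete and terminating tableau in which each leaf is ticked or crossed by looking only at its own branch. However, the same work may be repeated on doubly exponentially many branches.

This matters in practice. McCabe-Dansted and Reynolds [MR17] report good parallel speed-ups, but also unsatisfiable formulas on which parallelism does not bring the tree close to a graph tableau.

This paper shows that small size and independent branches can be had together. Roughly, a stretch of a branch is a *detour* if the same label could have been reached by a better route which fulfils the same eventualities. Crossing every branch that contains a detour destroys completeness. Crossing a branch that contains *two consecutive* detours does not, and it is enough to remove an exponential.

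Theorem 1 extends Reynolds' correctness theorem to any mixture of this rule with his own. It also gives the size, time and memory bounds, for tableaux which decompose longest formulas first and use the new rule eagerly. The new rule is harder to test than the old ones. Theorem 2 shows that our formula-by-formula size bound cannot be achieved with a polynomial-time test unless NP ⊆ P/poly.

Section 2 gives some context and Section 3 fixes the logic. Sections 4 and 5 present the tableau and state the theorems, and Section 6 motivates the new rule. We prove soundness in Section 7, completeness in Section 8 and the upper bounds in Section 9. Section 10 has the lower bounds and Section 11 concludes.

## 2 Context and Other Approaches

### 2.1 Graphs and trees

LTL satisfiability is PSPACE-complete [SC85]. Schwendimann's tableau [Sch98] is one-pass and nearly a tree, but passes information from children back to parents. Global caching, as in [GW09] for propositional dynamic logic, gives singly exponential time by sharing nodes and propagating their status through a graph.

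Reynolds' tableau avoids both devices by means of its PRUNE rule. It has been implemented [BGMR16], parallelised [MR17], encoded into SAT [GGM19], and extended to past and timed operators [GMR17, GGMR18]. These developments retain PRUNE, which waits for a label to be repeated on a branch. Section 10.1 shows that waiting for a repetition is already too late.

### 2.2 Ideas that we borrow

Discarding a path because an equivalent path comes earlier in length-lexicographic order is known in heuristic search as move pruning [TK93, HB14]. There the aim is to reach a goal state, and one redundant stretch justifies discarding the path.

Bounding a lasso by one shortest path for its stem and another for its loop is familiar from bounded model checking [CKOS04]. Completeness of PRUNE was proved by choosing an extremal model in [GGMR18]. Our memory bound uses Savitch's recursion [Sav70], in a forward form like that of Cook and Rackoff [CR80].

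Theorem 2 is in the spirit of the result that efficient deterministic witness isolation implies NP ⊆ P/poly [DKMW13]. Its proof combines standard hybrid and minimax arguments; compare [Dru15].

### 2.3 What is new here?

The contributions are the two-detour rule, its compatibility with Reynolds' rules, the resulting bounds and Theorem 2. We know of no earlier pruning rule for Reynolds' tableau with a singly exponential size bound. The improvement concerns the tableau: we claim no better complexity bound for LTL satisfiability itself.

## 3 Syntax and Semantics

Formulas are built from atoms, $\top$ and $\bot$ using $\neg,\wedge,\vee,\to,\leftrightarrow,X,U,F,G$. The *length* of a formula is the number of nodes in its parse tree.

Formulas are evaluated at positions $i\ge0$ of an infinite sequence of sets of atoms, with the usual Boolean clauses. The formula $X\alpha$ holds at $i$ iff $\alpha$ holds at $i+1$. The formula $\alpha U\beta$ holds at $i$ iff $\beta$ holds at some $j\ge i$ and $\alpha$ holds at $i,\dots,j-1$. The formulas $F\beta$ and $G\alpha$ mean the same as $\top U\beta$ and $\neg F\neg\alpha$. A set of formulas is *satisfiable* if all its members hold at one position of some sequence.

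Fix a formula $\phi$ of length $n$. Its *closure* consists of $\psi,\neg\psi,X\psi,X\neg\psi$ for the subformulas $\psi$ of $\phi$. It has at most $4n$ members and includes every label below.

## 4 General Idea of the Tableau

A tableau is a tree labelled by sets of formulas, with root label $\{\phi\}$. It is *finished* if it is finite and every leaf is ticked or crossed. It is *successful* if some leaf is ticked.

Formulas of the forms $p,\neg p,X\alpha,\neg X\alpha$ are *elementary*. A node is *poised* if its label is non-empty, consists of elementary formulas and contains no pair $\alpha,\neg\alpha$. For a set $\Gamma$ put
$$\mathrm{next}(\Gamma)=\{\alpha: X\alpha\in\Gamma\}\cup\{\neg\alpha:\neg X\alpha\in\Gamma\}.$$

The *eventualities* are $\alpha U\beta$ and $F\beta$, with *goal* $\beta$, and $\neg G\alpha$, with goal $\neg\alpha$. If $e$ is an eventuality then $Xe$ is an *$X$-eventuality* with the same goal. The closure contains at most $n$ of these. (Only the first two kinds are listed in [Rey16a]. The third is needed when $G$ is primitive, as $\neg Gp\wedge G(p\wedge q)$ shows.)

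We number the poised nodes down a branch $0,1,2,\dots$ and write $\Gamma_u$ for the label of node $u$. For $u<v$, the *segment* $(u,v]$ consists of all nodes strictly below $u$, down to and including $v$. It *fulfils* an $X$-eventuality if the goal occurs in one of its labels.

## 5 Rules

### 5.1 Reynolds' rules

Every non-elementary formula has a list of at most two *alternatives*. The only alternative of $\neg\neg\alpha$ is $\{\alpha\}$. The others are as follows.

| $\psi$ | alternatives of $\psi$ | alternatives of $\neg\psi$ |
|---|---|---|
| $\top$ | $\emptyset$ | none |
| $\bot$ | none | $\emptyset$ |
| $\alpha\wedge\beta$ | $\{\alpha,\beta\}$ | $\{\neg\alpha\}$; $\{\neg\beta\}$ |
| $\alpha\vee\beta$ | $\{\alpha\}$; $\{\beta\}$ | $\{\neg\alpha,\neg\beta\}$ |
| $\alpha\to\beta$ | $\{\neg\alpha\}$; $\{\beta\}$ | $\{\alpha,\neg\beta\}$ |
| $\alpha\leftrightarrow\beta$ | $\{\alpha,\beta\}$; $\{\neg\alpha,\neg\beta\}$ | $\{\alpha,\neg\beta\}$; $\{\neg\alpha,\beta\}$ |
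| $\alpha U\beta$ | $\{\beta\}$; $\{\alpha,X\psi\}$ | $\{\neg\alpha,\neg\beta\}$; $\{\neg\beta,X\neg\psi\}$ |
| $F\beta$ | $\{\beta\}$; $\{X\psi\}$ | $\{\neg\beta,X\neg\psi\}$ |
| $G\alpha$ | $\{\alpha,X\psi\}$ | $\{\neg\alpha\}$; $\{X\neg\psi\}$ |

A non-elementary formula $\chi$ holds at a position iff all members of one of its alternatives do. Every such member is either shorter than $\chi$ or is $X\chi$.

The *static rules* are these.

- **Decomposition.** Choose a non-elementary $\chi$ in the label $\Delta$ and create a child $(\Delta\setminus\{\chi\})\cup A$ for each alternative $A$. If there is no alternative, cross the node.
- **[CONTRADICTION]** A label containing some $\alpha$ and $\neg\alpha$ may be crossed.
- **[EMPTY]** An empty label is ticked.

The remaining rules concern a poised node $w$.

- **[LOOP]** Tick $w$ if there is $u<w$ such that $\Gamma_u\supseteq\Gamma_w$ and $(u,w]$ fulfils every $X$-eventuality in $\Gamma_u$.
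- **[PRUNE]** Cross $w$ if there are $u<v<w$ with $\Gamma_u=\Gamma_v=\Gamma_w$ such that every $X$-eventuality of this label fulfilled by $(v,w]$ is fulfilled by $(u,v]$.
- **[PRUNE₀]** Cross $w$ if there is $u<w$ with $\Gamma_u=\Gamma_w$ such that this label contains $X$-eventualities and $(u,w]$ fulfils none of them.
- **[TRANSITION]** If $w$ is neither ticked nor crossed, give it one child, labelled $\mathrm{next}(\Gamma_w)$.

### 5.2 States, routes and detours

A *state* is a pair $S=(H,c)$. Here $H$ is a subset of the closure with no complementary pair of elementary formulas. The function $c$ picks, for each non-elementary member of $H$, an alternative included in $H$. Alternatives are identified by their places in the list. The *label* $\Gamma(S)$ is the set of elementary members of $H$.

The state is *generated by* $\Delta$ if $H$ is the least superset of $\Delta$ closed under the choices of $c$. A sequence of states *fulfils* an $X$-eventuality if the goal lies in one of their sets $H$.

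A *step* of a branch starts at the root or just after a TRANSITION, and runs to the next poised or empty label. It determines a state: $H$ is the union of its labels, and $c(\chi)$ is the alternative taken when $\chi$ is first decomposed in the step. Elementary formulas are never consumed, so $\Gamma(S)$ is the last label of the step. We therefore also regard a segment $(u,v]$ as a sequence of states $S_{u+1},\dots,S_v$.

A *route from $\Gamma$* is a sequence of states $S_1,\dots,S_\ell$ in which $S_1$ is generated by $\mathrm{next}(\Gamma)$ and each $S_{i+1}$ is generated by $\mathrm{next}(\Gamma(S_i))$. It *ends in* $\Gamma(S_\ell)$. The empty route ends in $\Gamma$. A *chain* is a state $S_0$ generated by $\{\phi\}$, followed by a route from $\Gamma(S_0)$.

Code a state by saying, for each closure formula, whether it is present and which alternative is chosen. Order states lexicographically by their codes. Order finite sequences of states first by length and then lexicographically, and call this well-order $\prec$.

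Let $\pi$ be a route from $\Gamma$, or a segment starting at a node labelled $\Gamma$. We call $\pi$ a **detour** if there is a route $\pi'\prec\pi$ from $\Gamma$ which

- ends in the same label as $\pi$, and
- fulfils every $X$-eventuality in $\Gamma$ that $\pi$ fulfils.

Such a $\pi'$ is a *witness*. It need not occur in the tableau.

### 5.3 The new rule and the results

> **[DETOUR]** Cross the poised node $w$ if there are poised nodes $u<v<w$ such that $(u,v]$ and $(v,w]$ are both detours.

LOOP is compulsory and takes priority. Each application of PRUNE, PRUNE₀ or DETOUR is optional.

A tableau is *longest-first* if each decomposition chooses a longest non-elementary formula of the label. It is *eager* if it is longest-first and never uses TRANSITION where DETOUR applies.

Let $N$ be the number of states occurring in chains, that is, the number of vertices of the reachable state graph. Let $k$ be the largest number of $X$-eventualities in the label of such a state, or $0$ if there is no such state. Then $N\le3^{4n}$ and $k\le n$.

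**THEOREM 1.**

1. *Every finished tableau for $\phi$ is successful iff $\phi$ is satisfiable. This holds for every order of the static rules and every choice of applications of PRUNE, PRUNE₀ and DETOUR.*
2. *An eager tableau has at most $3\cdot4^kN^5$ poised nodes, and $2^{O(n)}$ nodes in all.*
3. *A finished eager tableau can be searched depth-first by a deterministic algorithm in time $2^{O(n^2)}$ with $O(n^2)$ bits of working memory, including the cost of testing all rules.*
4. *There are unsatisfiable formulas $\theta_m$ of length $O(m)$ for which every finished tableau not using DETOUR has at least $2^{2^m}$ nodes.*

For the second theorem, fix a longest-first strategy for the static rules which is computable in polynomial time. A *pruning test* is a set $P$ of finite branches, each given by its labels from the root and the alternatives taken. The *$P$-tableau* uses the static rules, LOOP and TRANSITION, and also crosses every unticked node whose branch is in $P$. The test is *safe* if the $P$-tableau of every satisfiable formula is successful. The cost of a test is measured in the size of the branch.

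**THEOREM 2.** *The following are equivalent.*

1. *NP ⊆ P/poly.*
2. *Some safe pruning test has polynomial-size circuits and leaves at most $3\cdot4^kN^5$ poised nodes for every formula.*
3. *For some constant $\gamma$, some safe pruning test has polynomial-size circuits and leaves at most $2^{O(\log^\gamma(n+N))}$ poised nodes for every unsatisfiable formula whose only temporal connective is $X$.*

## 6 Comments and Motivation

To see why one detour is not enough, consider the satisfiable formula $XG\psi$, where $\psi$ is $p\leftrightarrow X\neg p$. The root label $R=\{XG\psi\}$ is poised. The only other poised labels are
$$A=\{p,X\neg p,XG\psi\},\qquad B=\{\neg p,\neg X\neg p,XG\psi\}.$$
The two successful branches run through $R,A,B,A$ and $R,B,A,B$.

The stretch $R,A,B$ is a detour, since $B$ can be reached from $R$ directly. So is $R,B,A$. Crossing at the first detour would close both branches before LOOP applies. The same example defeats the policy of crossing any label already seen at a smaller depth.

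The difficulty is that a shortcut may bypass the point to which the branch will later loop back. We do not know that point in advance. However, it cannot lie strictly inside both of two consecutive segments, so one of two consecutive detours can always be replaced.

## 7 Proof of Correctness: Soundness

First consider termination. Static rules cannot go on for ever, since they replace a formula by shorter or elementary ones. Section 9 bounds eager tableaux.

Construction also terminates, under any order of static rules, if PRUNE is always used. Suppose a poised label occurs at $u_0<\dots<u_{n+2}$. The sets of its $X$-eventualities fulfilled by $(u_0,u_j]$ increase with $j\ge1$, so two consecutive ones are equal and PRUNE applies. Thus every branch is finite, and so is the tree, by König's lemma.

The soundness argument is essentially Reynolds'. We give it in a form that we can reuse. Write $S_i=(H_i,c_i)$ and $\Gamma_i=\Gamma(S_i)$. Call a sequence of states *linked* if $\mathrm{next}(\Gamma_i)\subseteq H_{i+1}$ throughout. Chains are linked, and so are the states of a branch.

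**LEMMA 3.** *In a linked sequence, if an $X$-eventuality in $\Gamma_u$ is not fulfilled by $S_{u+1},\dots,S_v$, then it belongs to $\Gamma_v$.*

PROOF: If $Xe\in\Gamma_i$ then $e\in H_{i+1}$. The first alternative of $e$ is its goal and the second contains $Xe$. Use induction. □

**LEMMA 4.** *Let $S_0,\dots,S_z$ be linked and let $s<z$. Suppose that $\Gamma_s\supseteq\Gamma_z$ and that $S_{s+1},\dots,S_z$ fulfils every $X$-eventuality in $\Gamma_s$. Then every $H_i$ is satisfiable.*

PROOF: Extend the sequence by repeating $S_{s+1},\dots,S_z$ for ever. It stays linked. Every $X$-eventuality in any $\Gamma_i$ is fulfilled after $i$. Otherwise, by Lemma 3, it persists to a copy of $S_z$, so it lies in $\Gamma_s$ and is fulfilled in the next repetition.

Make exactly the atoms of $H_i$ true at $i$. We show by induction on the length of $\chi$ that $\chi\in H_i$ implies that $\chi$ holds at $i$. Literals are immediate. For $X\alpha$ and $\neg X\alpha$, use $H_{i+1}$. In the Boolean cases the chosen alternative consists of shorter formulas and implies $\chi$.

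The remaining formulas are $\alpha U\beta,F\beta,G\alpha$ and their negations. Follow $\chi$ through $H_i,H_{i+1},\dots$ for as long as its chosen alternative contains $X\chi$. The other members of these alternatives are shorter, so they hold at their positions.

If this process stops, $\chi$ holds at the last position and hence, working backwards, at $i$. Suppose it never stops. Then $G\alpha$, $\neg F\beta$ or $\neg(\alpha U\beta)$ holds because $\alpha$ or $\neg\beta$, as appropriate, holds for ever. An eventuality holds because its goal occurs in a later $H_j$ and, in the case of $\alpha U\beta$, $\alpha$ holds throughout. □

A branch ticked by LOOP satisfies the hypotheses of Lemma 4. So does a branch ticked by EMPTY, after we append the empty state. Since $\phi\in H_0$, a successful tableau shows that $\phi$ is satisfiable.

## 8 Proof of Completeness

We choose one finite description of a model, and show that no rule can cross the branch which follows it.

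A *lasso* is a chain $S_0,\dots,S_z$ for which there is an index $s<z$, called an *entry*, such that $\Gamma_s=\Gamma_z$ and $S_{s+1},\dots,S_z$ fulfils every $X$-eventuality in $\Gamma_s$. We use the segment notation $(u,v]$ for chains too.

**LEMMA 5.** *If $\phi$ is satisfiable then there is a lasso.*

PROOF: Take a sequence satisfying $\phi$ at $0$, and put $\Delta_0=\{\phi\}$. Suppose all members of $\Delta_i$ hold at $i$. For each non-elementary formula true at $i$, choose its first alternative whose members are all true at $i$. Closing $\Delta_i$ under these choices gives a state $S_i$ generated by $\Delta_i$, with all of $H_i$ true at $i$. Continue with $\Delta_{i+1}=\mathrm{next}(\Gamma_i)$.

Let $Xe\in\Gamma_i$ be an $X$-eventuality. Its goal is true at some $j>i$. If it is not fulfilled strictly between $i$ and $j$, Lemma 3 gives $e\in H_j$, and our choice puts the goal in $H_j$. So it is eventually fulfilled.

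Finally, take $s$ such that $\Gamma_s$ recurs infinitely often, and take a sufficiently late recurrence $z$. □

**LEMMA 6.** *Let $S_0,\dots,S_z$ be the $\prec$-least lasso, let $s$ be an entry, and let $u<v<z$.*

1. *If $(u,v]$ is a detour then $u<s<v$.*
2. *If $\Gamma_u=\Gamma_v$ then $s\le u$.*

PROOF: (1) Replace $(u,v]$ by a witness. As the witness ends in $\Gamma_v$, the result is a chain, and it is $\prec$-smaller. It suffices to show that it is a lasso if $v\le s$ or $s\le u$.

If $v\le s$, the route $(s,z]$ is unchanged and is still preceded by a state with label $\Gamma_s$. So we have a lasso.

If $s\le u$, keep the entry $s$. The route after it is non-empty because $v<z$, and still ends in $\Gamma_s$. Consider an $X$-eventuality in $\Gamma_s$. If $(s,u]$ or $(v,z]$ fulfils it, it is still fulfilled. Otherwise it was fulfilled by $(u,v]$, and it belongs to $\Gamma_u$ by Lemma 3. Hence the witness fulfils it.

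(2) Suppose that $u<s$. If $v\le s$, deleting $(u,v]$ gives a shorter lasso. If $s<v$, consider
$$S_0,\dots,S_u,\quad S_{v+1},\dots,S_z,\quad S_{s+1},\dots,S_v .$$
This is a chain because $\Gamma_u=\Gamma_v$ and $\Gamma_z=\Gamma_s$. It ends in $\Gamma_u$, and its last index is $u+z-s<z$.

By Lemma 3, an $X$-eventuality in $\Gamma_u=\Gamma_v$ is either fulfilled by $(v,z]$ or belongs to $\Gamma_z=\Gamma_s$. In both cases one of $S_{s+1},\dots,S_z$ fulfils it. All these states follow $S_u$ in the new chain. So it is a shorter lasso, with entry $u$, a contradiction. □

**LEMMA 7 (Completeness).** *If $\phi$ is satisfiable then every finished tableau for $\phi$ is successful.*

PROOF: Take the least lasso $S_0,\dots,S_z$, with entry $s$. Descend the tableau, taking during step $i$ the alternatives picked by $c_i$. If we meet a tick, we are done.

Suppose step $i$ starts at the set which generates $S_i$, as step $0$ does. All its labels are subsets of $H_i$, which is satisfiable by Lemma 4. So no static rule crosses the branch, and we reach a tick or a poised node. In the latter case, the union of the labels of the step includes the generating set and is closed under $c_i$, so it equals $H_i$. Thus the state of the step is exactly $S_i$, whatever order the static rules were used in.

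We check that no poised node $w<z$ on this branch can be crossed.

[DETOUR] By Lemma 6(1), detours $(u,v]$ and $(v,w]$ would give both $s<v$ and $v<s$.

[PRUNE] If the rule applies to $u<v<w$, then $(u,w]$ is a detour with witness $(u,v]$. So $u<s$ by Lemma 6(1). But $\Gamma_u=\Gamma_w$, so $s\le u$ by Lemma 6(2).

[PRUNE₀] If the rule applies to $u<w$, then $(u,w]$ is a detour with the empty route as witness. We get the same contradiction.

The tableau is finished, so each such unticked $w$ has a TRANSITION child, labelled by the set which generates $S_{w+1}$. Unless we meet a tick earlier, we reach node $z$, where LOOP applies. □

Together with Section 7, this proves Theorem 1(1).

## 9 Complexity and Implementation

### 9.1 The size of an eager tableau

In a longest-first tableau no formula is decomposed twice in a step. Indeed, once $\chi$ has been decomposed, every non-elementary formula introduced later in the step is shorter than $\chi$. This has three consequences.

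- The static rules expand one label into a tree of at most $2^{4n+1}$ nodes.
- The state of a step is generated by its first label, so the states down to any poised node form a chain.
- Different poised nodes have different chains.

If $N=0$ there are no poised nodes. Otherwise put $M=2^kN$, and let $\Gamma$ be the label of a state occurring in a chain. The *effect* of a route from $\Gamma$ is the pair consisting of its end label and the set of $X$-eventualities in $\Gamma$ that it fulfils. There are at most $M$ effects.

Of two different routes with the same effect, the $\prec$-larger is a detour. Hence at most $M$ routes from $\Gamma$ are not detours.

Call a non-empty route *tight* if none of its proper prefixes is a detour. A tight route is a non-detour followed by one state, so there are at most $MN$ tight routes from $\Gamma$. Each has length at most $M$, since its proper prefixes are distinct non-detours.

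**LEMMA 8.** *In an eager tableau, the chain of a poised node consists of its first state followed by at most two tight routes.*

PROOF: Let the node be $w>0$, and let $(0,v]$ be the longest tight prefix of $(0,w]$. If $v=w$ we are done. Otherwise $(0,v]$ is a detour, or its extension by one state would be tight.

Let $(v,v']$ be the longest tight prefix of $(v,w]$. If $v'<w$, this is a detour too. Then DETOUR applies at $v'$, so $v'$ is a leaf, a contradiction. □

So the number of poised nodes is at most
$$N(1+MN+M^2N^2)\le3\cdot4^kN^5 .$$
The root and each poised node start at most one static expansion. This proves Theorem 1(2).

### 9.2 Searching in polynomial space

Call a procedure *cheap* if it uses time $2^{O(n^2)}$ and $O(n^2)$ bits. A procedure which uses $O(n^2)$ bits of its own, and makes $2^{O(n)}$ moves and calls to cheap procedures, is cheap. We use this observation a fixed number of times.

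**Route queries.** Fix a set $E$ of $X$-eventualities. Let $\mathrm{Out}(\Gamma,\ell)$ be the set of pairs $(\Gamma',E')$ such that some route of length $\ell$ from $\Gamma$ ends in $\Gamma'$ and fulfils exactly the members $E'$ of $E$. For $\ell\le1$ it can be listed directly. For $\ell\ge2$ it consists of the pairs $(\Gamma'',E'\cup E'')$ with
$$(\Gamma',E')\in\mathrm{Out}(\Gamma,\lfloor\ell/2\rfloor),\qquad(\Gamma'',E'')\in\mathrm{Out}(\Gamma',\lceil\ell/2\rceil).$$

Order pairs by their $O(n)$-bit codes. The first member of $\mathrm{Out}(\Gamma,\ell)$, or the first after a given pair, is found by two nested loops of recursive calls, keeping only the best candidate. Each level uses $O(n)$ bits and makes $2^{O(n)}$ calls. For $\ell\le2M$ there are $O(n)$ levels. So it is cheap to ask whether a route of length $\ell\le 2M$ leads from $\Gamma$ to $\Gamma'$ and fulfils all of $E$.

**Least routes.** Suppose such a route exists, and let $L(\Gamma,\Gamma',E)$ be the $\prec$-least one. Route queries find its length. They then produce its states one at a time: choose the least next state from which the route can be completed in the remaining length, and remove from $E$ what that state fulfils. So computing the $j$th state is cheap.

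A route from $\Gamma$ with effect $(\Gamma',E)$ is a non-detour iff it equals $L(\Gamma,\Gamma',E)$.

**Names.** A tight route from a known label can therefore be named by its last state and the effect of its longest proper prefix. By Lemma 8, every poised node has a name of $O(n)$ bits, from which any of the at most $2M+1$ states of its chain can be recovered cheaply.

We can now test whether a segment is a detour by computing its effect and comparing it, state by state, with the least route. Trying all pairs and triples of ancestors gives cheap tests for LOOP, PRUNE, PRUNE₀ and DETOUR. Finding the factorisation in Lemma 8 likewise gives the name of the previous poised node, or of the next one once its state is known.

**The search.** Store only the name of the last poised node and the at most $4n+1$ labels of the current step, with the alternatives taken. Break ties between static rules by a fixed order on the closure. On backtracking into the previous step, rebuild its labels from its starting label and the choice function of its state. Each move of the search is cheap and there are $2^{O(n)}$ moves. This proves Theorem 1(3).

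### 9.3 Independent workers with private tables

Since DETOUR is optional, an implementation may use only the witnesses it has already met. This needs no search for witnesses.

**LEMMA 9.** *In a longest-first construction, the subtree below any poised node $x$ can be finished with $O(4^kN^4)$ poised nodes. One look-up per poised node, in a table private to that subtree, finds all the applications of DETOUR that are used.*

PROOF: Process the poised nodes below $x$ breadth-first, in the order $\prec$ of their chains. Each has an ancestor as its *anchor*; the first poised nodes below $x$ have anchor $x$. At an unticked node $y$ with anchor $a$, look up the pair consisting of $a$ and the effect of $(a,y]$.

If the pair is new, record it and let the next poised nodes below $y$ inherit $a$. Otherwise an earlier node supplies a witness that $(a,y]$ is a detour. If $a=x$, give the next poised nodes below $y$ the anchor $y$. If $a\ne x$, then $(x,a]$ and $(a,y]$ are both detours, so cross $y$.

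For each anchor at most $M$ pairs are new, so at most $(M+1)N$ nodes have that anchor. Every anchor other than $x$ itself has anchor $x$. The total is therefore $O(M^2N^2)$. □

Thus subtrees can be handed to separate workers, as in [MR17], and each need only report whether it found a tick. Each finishes in time $2^{O(n)}$, provided the branch it is handed has length $2^{O(n)}$. If it also applies PRUNE and PRUNE₀ whenever possible, it builds only nodes of Reynolds' tableau for the same order of static rules.

## 10 Comparisons with Other Pruning Rules

### 10.1 Rules that wait for a repetition

Let $\theta_m=\kappa_m\wedge F\bot$, where $\kappa_m$ is
$$G\Big((q\vee\neg q)\wedge d_1\wedge\bigwedge_{i=1}^m\big((d_{i+1}\leftrightarrow(d_i\wedge b_i))\wedge(Xb_i\leftrightarrow\neg(b_i\leftrightarrow d_i))\big)\Big).$$
Then $\theta_m$ is unsatisfiable and has length $O(m)$. The formula $\kappa_m$ says that the bits $b_i$ count modulo $2^m$, with carries $d_i$. It leaves $q$ free.

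Choose any values for $q$ at the first $2^m$ positions. Extend them to a model of $\kappa_m$ whose counter starts at $0$. Descend a finished tableau not using DETOUR, always postponing $F\bot$ and making every other choice in accordance with this model.

Apart from $\theta_m$, $F\bot$ and $XF\bot$, whose negations never appear, all formulas met are true at the current position. So no static rule crosses the branch.

Poised label $t$ contains one of $Xb_i,\neg Xb_i$ for each $i$, and these spell out $t+1$ modulo $2^m$. The first $2^m$ poised labels are therefore pairwise incomparable under inclusion. None of LOOP, PRUNE and PRUNE₀ applies to them.

These labels also record the chosen values of $q$. So the $2^{2^m}$ choices lead to distinct nodes, proving Theorem 1(4). The same argument covers any further crossing rule which requires two comparable poised labels on the branch.

### 10.2 Rules that are easy to test

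We now prove Theorem 2.

**(1) implies (2).** The branches to which DETOUR applies form a set in NP: a witness is no longer than its segment and can be checked in polynomial time. Under (1), this set has polynomial-size circuits. Theorem 1 gives safety and the size bound.

**(2) implies (3).** Formulas whose only temporal connective is $X$ have $k=0$.

**(3) implies (1).** Consider 3-CNF formulas over $p_1,\dots,p_r$, with no repeated clauses but allowing repeated literals in a clause. Each has a code of $O(r^3)$ bits. Let $\mathcal Y_r$ consist of those with exactly one satisfying assignment, and $\mathcal Z_r$ of those with none.

We use the standard non-uniform form of the Valiant–Vazirani theorem [VV86]: *if circuits of size polynomial in $r$ accept all of $\mathcal Y_r$ and reject all of $\mathcal Z_r$, then NP ⊆ P/poly.*

Let $P$ be a test as in (3), with $\gamma$ a positive integer. Put $m=r^{\gamma+1}$.

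*The formulas.* Given a 3-CNF formula $x$, form $\hat x$ by adding the conjuncts $p_j\vee\neg p_j$ for $j\le r$, and rewriting each clause $\ell_1\vee\ell_2\vee\ell_3$ as
$$\ell_1\vee\big(\neg\ell_1\wedge(\ell_2\vee(\neg\ell_2\wedge\ell_3))\big).$$
Given 3-CNF formulas $x_i^0,x_i^1$ for $1\le i\le m$, and one more formula $x_{m+1}$, put
$$\psi_{m+1}=\hat x_{m+1},\qquad\psi_i=\big((\neg q\wedge\hat x_i^0)\vee(q\wedge\hat x_i^1)\big)\wedge X\psi_{i+1},\qquad\Phi=\psi_1 .$$

For $i\le m$, a state generated by $\{\psi_i\}$ fixes an assignment to $q,p_1,\dots,p_r$, under which all its propositional formulas are true. The two sides of every disjunction are mutually exclusive, so the assignment determines the state.

Thus these states correspond one-to-one to pairs consisting of a side $t\in\{0,1\}$ and a satisfying assignment of $x_i^t$. The static rules produce each of them once, and TRANSITION then gives $\{\psi_{i+1}\}$. The first $m$ poised labels of a branch contain different $X$-formulas, so any tick lies strictly below them.

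For $\Phi$ we have $n=O(mr^3)$ and $N\le(m+1)2^{r+1}+1$. If $\Phi$ is unsatisfiable, its $P$-tableau therefore has $2^{O(r^\gamma)}$ poised nodes. For large $r$ this is at most $2^{m-1}$.

*An experiment.* Let $\mu$ and $\nu$ be arbitrary probability distributions on $\mathcal Y_r$ and $\mathcal Z_r$. On input formulas $y_1,\dots,y_{m+1}$, do the following.

- Independently choose uniform bits $t_1,\dots,t_m$ and formulas $a_1,\dots,a_m$ from $\mu$.
- Form $\Phi$ with $x_i^{t_i}=a_i$, $x_i^{1-t_i}=y_i$ and $x_{m+1}=y_{m+1}$.
- Build the branch with $m$ poised nodes which, in round $i$, takes side $t_i$ and the satisfying assignment of $a_i$.
- Accept iff no initial part of this branch is in $P$.

Once the random choices and the assignments of the $a_i$ are fixed, this is computed by a circuit whose size is bounded by a polynomial in $r$, independent of $\mu$ and $\nu$. We run it on two product distributions.

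First draw $y_1,\dots,y_m$ from $\nu$ and $y_{m+1}$ from $\mu$. Then $\Phi$ is satisfiable, and the branch we build is the only way through the first $m$ rounds. Since $P$ is safe, the experiment always accepts.

Next draw $y_1,\dots,y_m$ from $\mu$ and $y_{m+1}$ from $\nu$. Then $\Phi$ is unsatisfiable. Both formulas in each round now come independently from $\mu$, so $(t_1,\dots,t_m)$ is uniform even conditional on $\Phi$. Its $2^m$ values lead to distinct poised nodes, and at most $2^{m-1}$ of these are in the $P$-tableau. The experiment accepts with probability at most $1/2$.

Pass from the first distribution to the second one coordinate at a time. At some coordinate the acceptance probability changes by at least $\delta=1/(2m+2)$. By averaging, we can fix the other inputs and the random choices while preserving this gap. Negating the output if necessary, we obtain a circuit $C$ of size at most a fixed polynomial $h(r)$ with
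$$\Pr_{y\sim\mu}[C(y)=1]-\Pr_{y'\sim\nu}[C(y')=1]\ge\delta. \tag{$*$}$$

*Removing the distributions.* Consider the finite zero-sum game in which one player picks a circuit $C$ of size at most $h(r)$ and the other picks $(y,y')\in\mathcal Y_r\times\mathcal Z_r$. The first player receives $C(y)-C(y')$.

Against a mixed strategy of the second player, the expected payoff depends only on the two marginals. By $(*)$ and the minimax theorem, there is one distribution on circuits such that
$$\mathbb E\,C(y)-\mathbb E\,C(y')\ge\delta\qquad\text{for all }y\in\mathcal Y_r,\ y'\in\mathcal Z_r .$$

Sample $O(r^3/\delta^2)$ circuits from it. By Hoeffding's inequality and a union bound over the $2^{O(r^3)}$ inputs, some sample has average output within $\delta/3$ of the expectation on every input. Comparing this average with a fixed threshold separates $\mathcal Y_r$ from $\mathcal Z_r$, by a circuit of polynomial size. Hence NP ⊆ P/poly. □

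## 11 Conclusion

One further rule takes Reynolds' tableau from doubly to singly exponential worst-case size, when it is used eagerly and longest formulas are decomposed first. Labels remain plain sets of formulas, one tick still decides satisfiability, and no branch waits for the verdict of another. Witnesses for the rule can be recomputed in polynomial space, or taken from a worker's private table.

Theorem 2 concerns size relative to the state graph. It leaves open whether some polynomial-time pruning test achieves the worst-case bound $2^{O(n)}$ alone. We have also not measured the rule on benchmarks. Since any selection of its applications is correct, heuristics for finding witnesses can be tried without a new completeness proof.
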